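# Efficient estimation at every confidence level for non-Gaussian regression models in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a function from an ellipse, observed in continuous time with Lévy noise. Pchelintsev, Pergamenshchikov and Povzun (2022) obtained the leading term of the minimax mean square error, assuming small jumps and a growth condition on the ellipse coefficients. We remove both assumptions and determine the minimax quantile of the squared error at every confidence level $1-\delta\ge1/2$. The result is non-asymptotic. Its remainder is at most an absolute constant times $\varepsilon^2$ times the logarithm of the effective dimension, uniformly over ellipses, Lévy measures, noise intensities $\varepsilon$ and confidence levels. This accuracy identifies the term that follows the Pinsker constant in the minimax quantile and, under a mild condition, the minimax limit law of the error. For power coefficients the Pinsker estimate misses that term. We construct estimates that attain it without knowledge of the noise distribution.

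**Keywords** Regression model · Lévy process · Minimax quantile · Pinsker constant · Second order efficiency

## 1 Introduction

### 1.1 Problem

Suppose that we observe the process
$$dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad 0\le t\le1,\tag{1}$$
where $\xi$ is the Lévy process described in Sect. 2 and $\varepsilon>0$ is known. Fix an orthonormal basis $(\varphi_j)$ of $\mathcal L_2[0,1]$ with $\varphi_1\equiv1$. The unknown function lies in the ellipse
$$\Theta=\Big\{S=\sum_j\theta_j\varphi_j:\ \sum_j a_j\theta_j^2\le \mathbf r\Big\}.\tag{2}$$
The quadratic risk $\mathcal R(\widetilde S,S)=\mathbf E_S\|\widetilde S-S\|^2$ describes only the mean of the error. To describe its distribution we use the quantiles
$$\mathcal Q_\delta(\widetilde S,S)=\inf\{t\ge0:\mathbf P_S(\|\widetilde S-S\|^2>t)\le\delta\},\qquad 
\mathcal Q^*_\delta=\inf_{\widetilde S}\sup_{S\in\Theta}\mathcal Q_\delta(\widetilde S,S),\tag{3}$$
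where $\widetilde S$ runs over all estimators. Thus $\mathcal Q_\delta^*$ is the best squared accuracy that can be guaranteed on $\Theta$ with probability $1-\delta$. Our aim is to compute it.

### 1.2 Motivations

For Gaussian white noise, Pinsker (1980) identified the asymptotic minimax quadratic risk with the minimax linear risk $\mathbf D_{*,\varepsilon}$. The main theorem of Pchelintsev et al. (2022) proves the lower bound $(1-o(1))\mathbf D_{*,\varepsilon}$ for the model (1). It assumes that the jump sizes tend to zero, and it imposes a condition $\mathbf A_2$) that excludes, for instance, $a_j=e^j$.

In the Gaussian case the first order statement is known for all $a_j\uparrow\infty$ (Johnstone 2019, Theorem 5.3). Remainders were studied by Belitser and Levit (1995) and Allard (2025). For power coefficients and effective dimension $n$, Allard's remainder has order $\varepsilon^2\sqrt{n\ln n}$. Tsybakov (1997) considered general functions of the normalized error and showed that their minimax asymptotics are degenerate, since the error concentrates at the Pinsker value. These results describe neither the fluctuations around that value, of order $\varepsilon^2\sqrt n$, nor small values of $\delta$.

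Ma et al. (2024) and Esposito (2026) developed general methods for bounding minimax quantiles. The former determine them up to multiplicative constants in a range of models. El Hanchi et al. (2024) found the exact quantile for an unconstrained Gaussian mean, and Puhalskii and Spokoiny (1998) developed a decision theory on the large deviation scale. We are not aware of a published result giving the minimax quantile on an ellipse with the additive accuracy obtained here.

### 1.3 Main contributions

Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. We define a function $D$ by an explicit minimization in two real variables, with $\varepsilon^2D(0)=\mathbf D_{*,\varepsilon}$, and prove that
$$D(z_\delta)-C\ln\big(2+D(z_\delta)\big)\ \le\ \varepsilon^{-2}\mathcal Q^*_\delta\ \le\ D(z_\delta)\tag{4}$$
for all $\varepsilon>0$ and $0<\delta\le1/2$. The constant $C$ is absolute, and the logarithm cannot be removed from (4). The same proof gives the main theorem of Pchelintsev et al. (2022) without $\mathbf A_2$) and without restrictions on the jumps.

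For the lower bound we tilt a Gaussian prior and the observation law together, and then restrict the prior to a thin shell. Shells and changes of measure are classical in Gaussian channel coding (Shannon 1959; Polyanskiy et al. 2010). Here the difficulty is to lose only a logarithm for every ellipse and every level. We achieve this by pairing neighbouring axes, which makes the relevant quadratic forms log-concave, and by using separate comparison arguments for small and large tilts.

### 1.4 Organization of the paper

Sections 2 and 3 contain the conditions and the procedures. The results are stated in Sect. 4 and illustrated in Sect. 5. The prior is constructed in Sect. 6 and analysed in Sect. 7. The theorems are proved in Sect. 8, and technical lemmas follow the conclusion. Throughout, $C$, $c_0$ and $N_0$ denote positive absolute constants that may change from line to line.

## 2 Main conditions

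We allow any Lévy noise with a standard Brownian component:
$$\xi_t=W_t+X_t,\qquad X_t=\beta t+x\mathbf 1_{\{|x|\le1\}}*(\mu-\widetilde\mu)_t+x\mathbf 1_{\{|x|>1\}}*\mu_t .\tag{5}$$
Here $\mu$ is the jump measure, $\widetilde\mu(dt\,dx)=dt\,\Pi(dx)$, and $\int (x^2\wedge1)\Pi(dx)<\infty$. The pair $(\beta,\Pi)$ may depend on $\varepsilon$. No moment of $\xi$ is assumed finite. On the coefficients we impose the following condition.

$\mathbf A_1$) *We have $0<a_1\le a_2\le\cdots$ and $a_j\to\infty$.*

The next condition is needed only for procedures that do not use the noise distribution.

$\mathbf B$) *There are a number $\bar\beta$ and a Lévy measure $\bar\Pi$, independent of $\varepsilon$ and possibly unknown, such that $|\beta|\le\bar\beta$ and $\Pi\le\bar\Pi$.*

**Remark 1** The noise of Pchelintsev et al. (2022) is obtained by restricting a fixed Lévy measure to $\{|x|\le\varrho_\varepsilon\}$, where $\varrho_\varepsilon\to0$. It satisfies $\mathbf B$) for small $\varepsilon$.

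## 3 Estimation procedures

Put $R=\mathbf r/\varepsilon^2$ and $\vartheta_j=\theta_j/\varepsilon$. Beltaief et al. (2020) remove the large jumps from the observations. We remove all of them. For $0<h\le1$ let
$$J^h_t=\varepsilon^{-1}\sum_{s\le t}\Delta y_s\mathbf 1_{\{|\Delta y_s|>\varepsilon h\}},\qquad \beta_h=\beta-\int_{h<|x|\le1}x\,\Pi(dx).$$
By the Lévy–Itô theorem (Sato 1999, Theorem 19.2), $J_t^h+t\beta_h\to X_t$ as $h\downarrow0$, almost surely and uniformly in $t$. If $(\beta,\Pi)$ is known, we can therefore compute
$$Y_j=\int_0^1\varphi_j\,d(y/\varepsilon-X)=\vartheta_j+w_j,\tag{6}$$
where the $w_j$ are independent standard normal variables. If it is unknown, we still observe $X^\circ_t=X_t-tX_1=\lim_{h\downarrow0}(J^h_t-tJ_1^h)$, and hence
$$Y_j^h=\int_0^1\varphi_j(t)\,d(y_t/\varepsilon-X^\circ_t-tJ_1^h)=Y_j+\zeta_h\mathbf 1_{\{j=1\}},\qquad \zeta_h=X_1-J_1^h.\tag{7}$$
The variable $\zeta_h$ is independent of $W$.

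We now define the weights. For $b>0$ and $\lambda\ge0$ with $\lambda(1-b)\le1$, set
$$c=c(b,\lambda)=\frac{(1-b)_+}{1+\sqrt{b-\lambda b(1-b)}},\qquad G(b,\lambda)=-\frac{\ln(1-\lambda c^2)}{\lambda},\tag{8}$$
with $G(b,0)=c^2$. Then $(1-c)^2=(b\wedge1)(1-\lambda c^2)$. A Gaussian integration consequently gives
$$\frac2\lambda\ln\mathbf E\exp\Big\{\frac\lambda2(\vartheta_j-cY_j)^2\Big\}=(b\wedge1)\vartheta_j^2+G(b,\lambda).\tag{9}$$
For $\lambda=0$ the left side is read as $\mathbf E(\vartheta_j-cY_j)^2$.

On the set $\mathcal U=\{(\nu,\lambda):\nu>0,\ \lambda\ge0,\ \lambda(1-\nu a_1)<1\}$ define, for $z\ge0$,
$$F_z(\nu,\lambda)=\nu R+\frac{z^2}\lambda+\sum_jG(\nu a_j,\lambda),\qquad D(z)=\inf_{\mathcal U}F_z .\tag{10}$$
Here $0/0=0$, and $z^2/0=\infty$ for $z>0$. The sum has finitely many nonzero terms. Given $(\nu,\lambda)$, we write
$$b_j=\nu a_j,\qquad c_j=c(b_j,\lambda),\qquad d_j=\frac{c_j}{1-\lambda c_j},\qquad H=-\sum_j\ln(1-\lambda c_j^2).$$

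**Lemma 1** *The function $D$ is continuous, non-decreasing and concave in $z^2$, and $\min(z^2,R/a_1)\le D(z)\le R/a_1$. If $z^2<R/a_1$, the infimum in (10) is attained. In that case every minimizer has $\lambda=0$ if and only if $z=0$, and satisfies*
$$\nu R=\sum_j(1-c_j)d_j,\qquad z^2+H=\lambda\sum_jc_jd_j,\qquad D(z)=\sum_jd_j.\tag{11}$$
*If moreover $z>0$, then for all $z'\ge0$,*
$$D(z')\le D(z)+(z'^2-z^2)/\lambda.\tag{12}$$

At $z=0$ the minimizer $(\nu_0,0)$ gives the Pinsker weights $\gamma_j=(1-\sqrt{\nu_0a_j})_+$, and $\varepsilon^2D(0)=\varepsilon^2\sum_j\gamma_j=\mathbf D_{*,\varepsilon}$. Put
$$V=2\sum_j\gamma_j^3(2-\gamma_j)\le2D(0).\tag{13}$$
By (11), $\nu_0\to0$ as $\varepsilon\to0$. Hence each $\gamma_j\to1$, and both $V$ and $D(0)$ tend to infinity.

**Lemma 2** *If $0\le z\le\sqrt V/4$, then $|D(z)-D(0)-z\sqrt V|\le Cz^2$.*

We use three estimates. The first is
$$\widehat S_\delta=\varepsilon\sum_jc_jY_j\varphi_j,\tag{14}$$
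where the weights come from a minimizer of $F_{z_\delta}$. If $z_\delta^2\ge R/a_1$, all weights are zero.

The second does not use $(\beta,\Pi)$. Put $N_\varepsilon=2+D(0)$, $\delta'=\delta(1-1/N_\varepsilon)$ and $h=(\ln(2N_\varepsilon/\delta))^{-1/2}$. Take the weights of $\widehat S_{\delta'}$, and replace $c_1$ by $1$ if they come from a minimizer with $\lambda\le1/2$. With these weights, set
$$S^*_\delta=\varepsilon\sum_jc_jY_j^h\varphi_j.\tag{15}$$

The third uses neither $(\beta,\Pi)$ nor $\delta$. Put $k_j=\gamma_j^2(1-\gamma_j)$ and $\widehat J=\sum_{j\ge2}k_j\big(1-(1-\gamma_j)Y_j^2\big)$. Taking $h=1$ in (7), define
$$S^\circ=\varepsilon Y_1^{h}\varphi_1+\varepsilon\sum_{j\ge2}\big(\gamma_j-V^{-1/3}k_j\operatorname{sign}\widehat J\,\big)Y_j\varphi_j.\tag{16}$$

## 4 Main results

**Theorem 1** *Assume $\mathbf A_1$). For every noise (5), all $\varepsilon,\mathbf r>0$ and all $0<\delta\le1/2$,*
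$$\mathcal Q^*_\delta\ge\varepsilon^2\big(D(z_\delta)-C\ln(2+D(z_\delta))\big).\tag{17}$$
*Moreover,*
$$\inf_{\widetilde S}\sup_{S\in\Theta}\mathcal R(\widetilde S,S)\ge\mathbf D_{*,\varepsilon}-C\varepsilon^2\ln(2+D(0)).\tag{18}$$

**Remark 2** The main assertion is (17). The by-product (18) contains Theorem 1 of Pchelintsev et al. (2022). It also shows that their condition $\mathbf A_2$) is a limitation of the proof only: the lower bound remains true for $a_j=e^j$.

**Theorem 2** *Under the conditions of Theorem 1,*
$$\sup_{S\in\Theta}\mathcal Q_\delta(\widehat S_\delta,S)\le\varepsilon^2D(z_\delta).$$

These two theorems give (4). Together with Lemma 2 they show that, whenever $0\le z_\delta\le\sqrt V/4$,
$$\big|\mathcal Q^*_\delta-\mathbf D_{*,\varepsilon}-\varepsilon^2z_\delta\sqrt V\big|\le C\varepsilon^2\big(z_\delta^2+\ln(2+D(0))\big).\tag{19}$$

The next theorem treats an unknown noise distribution.

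**Theorem 3** *Assume $\mathbf A_1$) and $\mathbf B$). Then*
$$\lim_{\varepsilon\to0}\ \sup_{0<\delta\le1/2}\ \frac{\sup_{S\in\Theta}\mathcal Q_\delta(S^*_\delta,S)}{\mathcal Q^*_\delta}=1.$$
*For fixed $\delta$, the numerator and denominator differ by $O(\varepsilon^2\ln D(0))$.*

Finally, a single estimate attains the second order term at all fixed levels, including those below the median.

**Theorem 4** *Assume $\mathbf A_1$) and $\mathbf B$). For every $x\in\mathbb R$,*
$$\limsup_{\varepsilon\to0}\ \sup_{S\in\Theta}\mathbf P_S\big(\|S^\circ-S\|^2>\mathbf D_{*,\varepsilon}+x\varepsilon^2\sqrt V\big)\le1-\Phi(x).\tag{20}$$
*If $\ln D(0)=o(\sqrt V)$, then also*
$$\liminf_{\varepsilon\to0}\ \inf_{\widetilde S}\sup_{S\in\Theta}\mathbf P_S\big(\|\widetilde S-S\|^2>\mathbf D_{*,\varepsilon}+x\varepsilon^2\sqrt V\big)\ge1-\Phi(x).\tag{21}$$

**Remark 3** Let $n(t)=\#\{j:a_j\le t\}$. For $t=1/(4\nu_0)$ we have $D(0)\le n(4t)$ and $V\ge3n(t)/8$. The additional condition in Theorem 4 therefore holds if $\ln n(4t)=o(\sqrt{n(t)})$ as $t\to\infty$. This covers both examples below.

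## 5 Examples

### 5.1 Power coefficients

Let $a_j=\mathbf a_*j^\alpha$ with $\mathbf a_*,\alpha>0$, and put
$$\bar n=\Big(\frac{(\alpha+1)(\alpha+2)\mathbf r}{\alpha\,\mathbf a_*\varepsilon^2}\Big)^{1/(\alpha+1)},\qquad \mathbf v_\alpha=\frac{12\alpha^3}{(\alpha+2)(2\alpha+1)(3\alpha+2)}.$$

**Theorem 5** *For fixed $0<\delta\le1/2$, as $\varepsilon\to0$,*
$$\mathcal Q^*_\delta=\varepsilon^2\Big(\frac{\alpha}{\alpha+2}\,\bar n+z_\delta\sqrt{\mathbf v_\alpha\bar n}+O(\ln\bar n)\Big).$$
*If $\delta<1/2$, the maximal quantile of the Pinsker estimate $\varepsilon\sum_j\gamma_jY_j\varphi_j$ exceeds $\mathcal Q_\delta^*$ by at least a positive multiple of $\varepsilon^2\sqrt{\bar n}$.*

### 5.2 Exponential coefficients

Let $a_j=e^{2\kappa j^\alpha}$ with arbitrary $\kappa,\alpha>0$, and put $\bar n=(|\ln\varepsilon|/\kappa)^{1/\alpha}$. For $t\ge0$, let $\psi(t)\ge1$ solve $\psi-1-\ln\psi=t$. Equivalently,
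$$\psi(t)=\inf_{0<\lambda<1}\frac{t-\ln(1-\lambda)}{\lambda}.$$

**Theorem 6** *As $\varepsilon\to0$, uniformly in $0<\delta\le1/2$,*
$$\mathcal Q_\delta^*=(1+o(1))\min\big\{\mathbf r/a_1,\ \varepsilon^2\bar n\,\psi(z_\delta^2/\bar n)\big\}.$$

**Remark 4** The logarithm in (4) is needed. Take $\varepsilon=\mathbf r=1$ and $a_j=j$ for $j\ge2$. Fix $z=z_\delta$ and let $a_1\downarrow0$. The estimate $Y_1\varphi_1$ gives $\mathcal Q^*_\delta\le z_{\delta/2}^2+1\le z^2+3$. On the other hand, a minimizer satisfies $\nu\le D(z)\le F_z(1,1/2)\le2z^2+3$, so $c_1\to1$. Hence
$$D(z)\ge c_1^2\psi(z^2)\to\psi(z^2)\ge z^2+\ln(1+z^2).$$

## 6 Prior distribution

In Sects. 6 and 7 we assume that the axes after the first are paired:
$$a_{2i}=a_{2i+1},\qquad i\ge1.\tag{22}$$
This assumption is removed in Sect. 8.1.

Fix $z\ge0$ with $z^2<R/a_1$ and a minimizer $(\nu,\lambda)$ of $F_z$. Write $D=D(z)$ and $n=\#\{j:b_j<1\}$. By (11) and (22), $n$ is positive and odd. In these two sections, sums run over $j\le n$. Choose $N\ge\max(D,N_0)$ with $N_0$ sufficiently large, and put
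$$\eta=N^{-2},\qquad B=\sum b_j\vartheta_j^2,\qquad \bar B=\nu R,\qquad \Theta_\eta=\{\vartheta\in\mathbb R^n:B\le(1+5\eta)\bar B\}.$$

Consider signals $S=\varepsilon\sum\vartheta_j\varphi_j$. The observed path is a function of $Y=(Y_1,\dots,Y_n)$ and the process $U_t=\xi_t-\sum w_j\int_0^t\varphi_j$. This process is independent of $Y$, and its law does not depend on $\vartheta$. Let $\mathbf P_\vartheta$ be the law of $(Y,U)$.

Fix an arbitrary estimator $\widetilde S$, and let $\widetilde\vartheta(Y,U)$ be the vector of the first $n$ coefficients of $\widetilde S/\varepsilon$. Its normalized loss satisfies
$$\ell:=\varepsilon^{-2}\|\widetilde S-S\|^2\ge|\widetilde\vartheta-\vartheta|^2.$$

Define a joint law $\widetilde{\mathbf P}$ of $(\vartheta,Y,U)$ as follows. Keep the law of $U$, and take variables
$$Y_j\sim\mathcal N\big(0,(1-c_j)^{-1}\big),\qquad e_j\sim\mathcal N(0,d_j),$$
independent of each other and of $U$. Set
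$$m_j=c_jY_j,\qquad \vartheta=m+e,\qquad L=|e|^2.$$
The variance of $m_j$ is $p_j=c_j^2/(1-c_j)$. From (8),
$$b_j(p_j+d_j)=(1-c_j)d_j,\quad b_jp_j\le c_j^2,\quad c_j\le d_j,\quad \lambda c_j\le\lambda(1-b_j)<1.\tag{23}$$
Thus (11) gives $\widetilde{\mathbf E}L=D$ and $\widetilde{\mathbf E}B=\bar B$.

**Lemma 3** *The conditional law $\widetilde{\mathbf P}_\vartheta$ of $(Y,U)$ given $\vartheta$ satisfies*
$$\frac{d\widetilde{\mathbf P}_\vartheta}{d\mathbf P_\vartheta}=\exp\Big\{\frac{z^2}2+\frac\lambda2\big[(L-D)-(B-\bar B)\big]\Big\}.\tag{24}$$

*Proof* In each coordinate,
$$(1-c)Y^2+(\vartheta-cY)^2/d=(Y-\vartheta)^2-\lambda(\vartheta-cY)^2+(1/c-1)\vartheta^2.$$
The density in (24) is therefore proportional to $e^{\lambda L/2}$. By (9), its normalizing constant is $e^{(\lambda B+H)/2}$. Finally, $H=\lambda(D-\bar B)-z^2$ by (11). □

## 7 Properties of the prior distribution

For a small tilt, the error probability must be estimated with high relative precision.

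**Proposition 1** *If $\lambda\le1/2$, there is $\vartheta\in\Theta_\eta$ such that*
$$\mathbf P_\vartheta(\ell>D-C\ln N)>1-\Phi(z).\tag{25}$$
*If $z=0$, the same $\vartheta$ satisfies $\mathbf E_\vartheta\ell\ge D-C\ln N$ and, for all $x\in\mathbb R$,*
$$\mathbf P_\vartheta(\ell>D+x\sqrt V-C\ln N)\ge1-\Phi(x)-C/\sqrt V.\tag{26}$$

*Proof* **Step 1: comparison with the linear estimate.** Let $u=u(Y,U)$ be the unit vector in the direction of $\widetilde\vartheta-m$, or a fixed unit vector if this difference vanishes. Put $Z=\langle e,u\rangle$. Then
$$\ell\ge|\widetilde\vartheta-m-e|^2\ge L-Z^2.\tag{27}$$
Under $\widetilde{\mathbf P}$, conditionally on $(Y,U)$, the variable $Z$ is centred normal with variance at most $\max d_j\le2$. With $K_0=36\ln N$ we obtain $\widetilde{\mathbf P}(Z^2>K_0)\le2N^{-9}$.

**Step 2: choice of $\vartheta$.** By (24), under $\widetilde{\mathbf P}_\vartheta$ the $e_j$ are independent normal variables with means $(1-c_j)\vartheta_j/(1-\lambda c_j^2)$ and variances $v_j=c_j^2/(1-\lambda c_j^2)\le2$. Put $T=\sum v_jb_j\vartheta_j^2$ and $\bar T=\widetilde{\mathbf E}T$. Then
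$$M:=\widetilde{\mathbf E}_\vartheta L=B+\lambda T+\sum v_j,\qquad D=\bar B+\lambda\bar T+\sum v_j.$$
Since $H\le\lambda\sum v_j$, we also have $z^2=\lambda(D-\bar B)-H\ge\lambda^2\bar T$.

By Lemma 6, the inequalities $|B-\bar B|\le\eta\bar B$ and $|T-\bar T|\le\eta\bar T$ hold together with probability at least $c_0\eta^3$. As $2N^{-9}<c_0\eta^4$, some $\vartheta$ satisfies both of them and
$$\widetilde{\mathbf P}_\vartheta(Z^2>K_0)\le\eta.\tag{28}$$
Fix this point. It belongs to $\Theta_\eta$, and $|M-D|\le\eta D\le1$.

With $s=\lambda/2$, formula (24) becomes
$$d\mathbf P_\vartheta/d\widetilde{\mathbf P}_\vartheta=e^{-I-s(L-M)},\qquad I=\tfrac12\big(z^2+\lambda^2(T-\bar T)\big).\tag{29}$$
Using $\lambda^2\bar T\le z^2\le\lambda D$, we get
$$0\le2I\le(1+\eta)z^2,\qquad I\le z^2/2+1/N.$$

**Step 3: comparison of $z$ with the variance.** Let $\sigma^2$ be the variance of $L$ under $\widetilde{\mathbf P}_\vartheta$. Since $v_j\le2$, we have $\sigma^2\le8M\le CN$. The function $\Lambda(t)=\ln\mathbf E_\vartheta e^{tL}$ satisfies $\Lambda'(s)=M$, $\Lambda''(s)=\sigma^2$ and
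$$\Lambda''(t)=\sum\Big(\frac{2c_j^4}{(1-2tc_j^2)^2}+\frac{4c_j^2(1-c_j)^2\vartheta_j^2}{(1-2tc_j^2)^3}\Big).$$
Hence $(1-\lambda)^3\sigma^2\le\Lambda''\le\sigma^2$ on $[0,s]$. It follows that
$$I=s\Lambda'(s)-\Lambda(s)=\int_0^st\Lambda''(t)\,dt\ge(1-\lambda)^3s^2\sigma^2/2 .$$
Therefore $s\sigma\le(1+C\lambda+C\eta)z$.

Let $\Psi(x)=e^{x^2/2}(1-\Phi(x))$. On $[0,\infty)$ the function $\Psi$ decreases, while $x\Psi(x)$ increases and is bounded by $1$. Consequently
$$\Psi(z)\le(1+C\lambda+C\eta)\Psi(s\sigma)\le\Psi(s\sigma)+C/\sigma.\tag{30}$$

**Step 4: the tail probability.** For $K>0$ put $\chi(x)=\min(1,e^{-sx})\mathbf 1_{\{x>-K\}}$. This function has total variation at most $2$. For a standard normal $g$,
$$\mathbf E\chi(\sigma g)=\Psi(s\sigma)+\Phi(K/\sigma)-1/2.$$
Lemma 5 and (28)–(30) now give
$$\begin{aligned}e^{z^2/2}\,\mathbf P_\vartheta(L>M-K,\ Z^2\le K_0)&\ge\widetilde{\mathbf E}_\vartheta\chi(L-M)-\eta-1/N\\&\ge\Psi(z)+\Phi(K/\sigma)-1/2-C_1/\sigma,\end{aligned}$$
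where the absolute constant $C_1$ does not depend on $K$. Choose $K=5C_1$. If $\sigma\ge K$, then $\Phi(K/\sigma)-1/2\ge0.24K/\sigma>C_1/\sigma$, and (25) follows from (27).

Suppose instead that $\sigma<K$. Under $\mathbf P_\vartheta$ the variable $L$ has mean $\Lambda'(0)\ge M-K^2/4$ and variance at most $K^2$. With $K_1=K^2/4+3K$, Chebyshev's inequality gives $\mathbf P_\vartheta(L\le M-K_1)\le1/9$. By (28) and (29),
$$\mathbf P_\vartheta(L>M-K_1,\ Z^2>K_0)\le e^{K_1/4}\eta\le1/9.$$
Thus the probability in (25) is at least $7/9>1-\Phi(z)$.

**Step 5: the case $z=0$.** Here $\widetilde{\mathbf P}_\vartheta=\mathbf P_\vartheta$, $\sigma^2=2\sum\gamma_j^4+4T$ and $V=2\sum\gamma_j^4+4\bar T$. Hence $|\sigma^2-V|\le\eta V$. Lemma 5, (27) and (28) give (26). Also, by the Cauchy–Schwarz inequality,
$$\mathbf E_\vartheta\ell\ge M-K_0-(\eta\,\mathbf E_\vartheta L^2)^{1/2}\ge D-C\ln N.\qquad\square$$

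For a large tilt the variances $d_j$ need not be bounded, so (27) is too weak. In this range, however, we can afford to lose a power of $N$ in the probability.

**Proposition 2** *If $\lambda>0$, there is $\vartheta\in\Theta_\eta$ such that*
$$\mathbf P_\vartheta(\ell>D-1)\ge N^{-23}e^{-z^2/2}.$$

*Proof* We construct an event on which both $m+e$ and $m-e$ belong to $\Theta_\eta$ and the density (24) is controlled. Put
$$A_1=\sum b_je_j^2,\qquad A_2=\sum(1-b_j)e_j^2,\qquad A_3=\sum_{j\ge2}b_jm_j^2,\qquad \bar A_k=\widetilde{\mathbf E}A_k.$$
By Lemma 6 and independence, the event
$$E_0=\{|A_k-\bar A_k|\le\eta\bar A_k\ \text{ for }k=1,2,3;\ \ m_1^2\le\eta^2p_1\}$$
has probability at least $c_0\eta^7$. Consider the complex variable
$$\Xi=2\sum_{l=1}^{(n-1)/2}b_{2l}(m_{2l}+\mathrm i m_{2l+1})(e_{2l}-\mathrm ie_{2l+1}).$$
Its real part is $2\sum_{j\ge2}b_jm_je_j$, and $|\Xi|\le A_1+A_3$. By (23),
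$$\lambda^2\widetilde{\mathbf E}|\Xi|^2=8\lambda^2\sum_{j\ge2}b_j^2p_jd_j\le8N.$$
Thus $\widetilde{\mathbf P}(\lambda|\Xi|>\eta^{-4})\le8\eta^7/N$.

Rotating all pairs $(m_{2l},m_{2l+1})$ through a common angle preserves their law, the event $E_0$ and $|\Xi|$, and rotates $\Xi$ through that angle. Averaging over the angle shows that
$$E=E_0\cap\{\lambda|\Xi|\le\eta^{-4}\}\cap\{|\operatorname{Re}\Xi|\le\eta^4|\Xi|\}$$
has probability at least $c_0\eta^{11}=c_0N^{-22}$.

Write $B=A_1+A_3+\Gamma$, where $\Gamma=b_1m_1^2+2b_1m_1e_1+\operatorname{Re}\Xi$. Note that $\bar B=\bar A_1+\bar A_3+b_1p_1$. On $E$,
$$|\Gamma|\le\eta^2b_1p_1+2\eta\sqrt{b_1p_1A_1}+\eta^4|\Xi|.$$
This bound implies $|\Gamma|\le4\eta\bar B$, so $\vartheta\in\Theta_\eta$. With (23) it also implies $\lambda|\Gamma|\le\eta^2+2\eta\sqrt{2N}+1\le2$.

Again by (23), $\lambda\bar A_2\le N$, $\lambda\bar A_3\le N$ and $\lambda b_1p_1\le1$. Hence, on $E$,
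$$\lambda\big[(L-D)-(B-\bar B)\big]=\lambda\big[(A_2-\bar A_2)-(A_3-\bar A_3)+b_1p_1-\Gamma\big]\le4.$$
Moreover, $L=A_1+A_2\ge(1-\eta)D>D-1$.

The reflection $e\mapsto-e$ preserves $\widetilde{\mathbf P}$, the event $E$ and the estimate $\widetilde\vartheta(Y,U)$. At least one of the points $m\pm e$ is at squared distance at least $L$ from $\widetilde\vartheta$. Therefore $\widetilde{\mathbf P}(E,\ \ell>D-1)\ge\widetilde{\mathbf P}(E)/2$. By (24),
$$\widetilde{\mathbf E}\big[\mathbf 1_{\{\vartheta\in\Theta_\eta\}}\mathbf P_\vartheta(\ell>D-1)\big]\ge\tfrac12e^{-z^2/2-2}\,\widetilde{\mathbf P}(E)>N^{-23}e^{-z^2/2}.\qquad\square$$

## 8 Proofs

### 8.1 Proof of Theorem 1

Let $z=z_\delta$, $N=D(z)$ and $q=\varepsilon^{-2}\mathcal Q^*_\delta$. We may assume $N\ge N_0$, since otherwise the bound is trivial for large $C$. Put
$$\eta=N^{-2},\qquad R'=\frac{R}{1+5\eta},\qquad a_1'=a_1,\qquad a'_{2i}=a'_{2i+1}=a_{2i+1}.$$

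Suppose first that $z^2\ge R'/a_1$, and take $0<t<\sqrt{R'/a_1}$. By the Neyman–Pearson lemma, any estimator has $\ell\ge t^2$ with probability at least $1-\Phi(t)>\delta$ at one of the signals $\pm\varepsilon t\varphi_1$. Hence $q\ge R'/a_1\ge N/(1+5\eta)\ge N-1$.

Now let $z^2<R'/a_1$, and let $D'$ be the function (10) for $(a',R')$. The sequence $a'$ satisfies (22). Since $a_j\le a'_j$, the sets $\Theta_\eta$ of the primed problem correspond to subsets of $\Theta$. The function $G$ is non-increasing in $b$, by (33) below. Thus $D'(w)\le N$ for $w\le z$, and Propositions 1 and 2 apply to the primed problem with this $N$.

Take a minimizer $(\nu,\lambda)$ for $D'(z)$. The set $\mathcal U$ is the same for both problems, and $a_j'\le a_{j+1}$. Evaluating the unprimed function at this point gives
$$N\le(1+5\eta)D'(z)+G(\nu a_1,\lambda).$$
If $\lambda\le1/2$, the last term is at most $2$. If $\lambda>1/2$, it is at most $\lambda^{-1}\ln(1+\lambda d_1)\le2\ln(1+N/2)$, because $d_1\le D'(z)\le N$. Therefore
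$$D'(z)\ge N-C\ln N,\qquad\text{and}\qquad D'(0)\ge D(0)-3\ \text{ when }z=0.\tag{31}$$
For $z=0$, this and Proposition 1 prove (18).

Let $z_0$ be the supremum of those $w\in[0,z]$ for which $D'(w)$ has a minimizer with $\lambda\le1/2$. This set contains $0$. Proposition 1 and the continuity of $D'$ give
$$q\ge D'(z_0)-C\ln N.$$
For $z_0<w\le z$, every minimizer has $\lambda>1/2$. By (12) and continuity,
$$D'(z)\le D'(w)+2(z^2-w^2),\qquad z_0\le w\le z.\tag{32}$$

If $z^2-z_0^2\le46\ln N$, then (17) follows from (31) and (32) with $w=z_0$. Otherwise apply Proposition 2 at $w=(z^2-46\ln N)^{1/2}>z_0$. For every estimator it gives a signal at which $\ell>D'(w)-1$ with probability at least
$$N^{-23}e^{-w^2/2}=e^{-z^2/2}>\delta.$$
Thus $q\ge D'(w)-1$, and (31) and (32) again give (17). □

### 8.2 Proof of Theorem 2

If $z_\delta^2\ge R/a_1$, the loss is $\|S\|^2\le\mathbf r/a_1=\varepsilon^2D(z_\delta)$. Otherwise $\ell=\sum_j(\vartheta_j-c_jY_j)^2$ is a convex function of finitely many of the $w_j$. By (9), for $S\in\Theta$,
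$$\frac2\lambda\ln\mathbf E_Se^{\lambda\ell/2}\le\nu R+\sum_jG(b_j,\lambda).$$
Lemma 4 bounds the $(1-\delta)$-quantile of $\ell$ by $F_{z_\delta}(\nu,\lambda)=D(z_\delta)$. This includes the case $z_\delta=\lambda=0$. □

### 8.3 Proof of Theorem 3

Put $x=h^{-2}=\ln(2N_\varepsilon/\delta)$, which tends to infinity uniformly in $\delta$. We have $\zeta_h=\beta_h+M_h$, where $M_h$ is the compensated sum of the jumps of size at most $h$. By dominated convergence,
$$|\beta_h|\le\bar\beta+h^{-1}\int_{|u|\le1}\min(u^2,h|u|)\,\bar\Pi(du)=o(\sqrt x).$$
For fixed $k\ge1$ and small $\varepsilon$,
$$\ln\mathbf Ee^{\pm kM_h/h}\le e^kx\int_{|u|\le h}u^2\,\bar\Pi(du)\le x.$$
Hence $|\zeta_h|\le3\sqrt x/k$ outside an event of probability at most $2e^{-x}=\delta-\delta'$.

Let $z=z_\delta$ and $z'=z_{\delta'}$. The normal hazard rate is bounded below on $[0,\infty)$, so $0\le z'-z\le C/N_\varepsilon$. It follows that $D(z')/D(z)\to1$ uniformly in $\delta$. For $z\ge1$ this uses concavity in $z^2$, and for $z\le1$ it uses Lemma 2 and (13). Also $x\le\ln N_\varepsilon+z'^2+C$.

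If $z'^2\ge R/a_1$, the estimate is zero and $\ell\le D(z')$. Otherwise there are two cases.

* **The case $\lambda>1/2$.** By Theorem 2 and the triangle inequality, $\sqrt\ell\le\sqrt{D(z')}+3c_1\sqrt x/k$ with probability at least $1-\delta$. Here $c_1^2x\le CD(z')$, because $c_1z'^2\le z'^2/\lambda\le D(z')$.

* **The case $\lambda\le1/2$.** Repeat the proof of Theorem 2 conditionally on $\zeta_h$. The first coordinate contributes $-\lambda^{-1}\ln(1-\lambda)+\zeta_h^2/(1-\lambda)\le2+2\zeta_h^2$. Thus $\ell\le D(z')+2+18x/k^2$ with probability at least $1-\delta$. Here $x\le CD(z')$, because $z'^2\le\lambda D(z')$.

Let $\varepsilon\to0$ and then $k\to\infty$. Together with Theorem 1, this proves the first assertion.

For fixed $\delta$, Lemma 2 and (12) give
$$\sqrt V-O(1)\le D(z'+1)-D(z')\le(2z'+1)/\lambda.$$
So $\lambda\to0$, and the second case applies. Moreover, $x=O(\ln N_\varepsilon)$, and $D(z')-D(z)=O(1)$ by Lemma 2. Theorem 1 completes the proof. □

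### 8.4 Proof of Theorem 4

For the upper bound, all sums run over $j\ge2$. Put $\rho=V^{-1/3}$ and
$$L=\sum(\gamma_jY_j-\vartheta_j)^2,\qquad T=\sum\gamma_j^2(1-\gamma_j)^2\vartheta_j^2,\qquad \bar T=\sum\gamma_j^3(1-\gamma_j),\qquad\Delta=|T-\bar T|.$$
We have $\mathbf E_SL\le D(0)$ and $\sigma^2:=\operatorname{Var}_SL=2\sum\gamma_j^4+4T$. Hence $|\sigma^2-V|\le4\Delta+2$, and $\sigma\to\infty$ uniformly on $\Theta$. By Lemma 5, $g=(L-\mathbf E_SL)/\sigma$ is asymptotically standard normal, uniformly on $\Theta$. On the event $\{|g|\le\rho\sqrt V/4\}$, whose probability tends to one,
$$L\le D(0)+g\sqrt V+\rho\Delta+1.$$

Let $J=\sum k_jY_j(\gamma_jY_j-\vartheta_j)$. The normalized loss of $S^\circ$ satisfies
$$\ell\le(w_1+\zeta_1)^2+L-2\rho J\operatorname{sign}\widehat J+\rho^2\sum k_j^2Y_j^2.$$
Direct calculation gives $\mathbf E_S\widehat J=\bar T-T$ and $J-\widehat J=\sum k_j(w_jY_j-1)$. Consequently
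$$\ell\le(w_1+\zeta_1)^2+L-2\rho\Delta+\Gamma,\qquad \Gamma=2\rho|\widehat J-\mathbf E_S\widehat J|+2\rho|J-\widehat J|+\rho^2\sum k_j^2Y_j^2.$$

Since $\sum k_j^2\le V$ and $\sum k_j^2\vartheta_j^2\le T\le V+\Delta$, each of $\operatorname{Var}_S\widehat J$, $\mathbf E_S(J-\widehat J)^2$ and $\mathbf E_S\sum k_j^2Y_j^2$ is at most $C(V+\Delta)$. For $V\ge1$ this gives $\mathbf E_S\Gamma\le C\rho^2(V+\Delta)$. By Markov's inequality,
$$\mathbf P_S(\Gamma>V^{2/5}+\rho\Delta)\le CV^{-1/15}.$$
Under $\mathbf B$), the second moment of $\zeta_1$ is bounded. The terms containing $\Delta$ cancel, and we obtain
$$\ell\le D(0)+g\sqrt V+2V^{2/5}$$
with probability tending to one, uniformly on $\Theta$. This proves (20).

For the lower bound, use the primed problem of Sect. 8.1 with $z=0$. Let $\gamma'_j$ and $V'$ be its Pinsker weights and its value of (13), and put $t_j'=\gamma_j'/(1-\gamma_j')$. By (11), $\sum_{j\ge1} a_jt_j'\le R'\le R$. Therefore
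$$D(0)=\nu_0R+\sum_{j\ge1}\gamma_j^2\ge\sum_{j\ge1}\big((1-\gamma_j)^2t'_j+\gamma_j^2\big)=D'(0)+\sum_{j\ge1}\frac{(\gamma_j-\gamma'_j)^2}{1-\gamma_j'}.$$
By (31), $\sum_{j\ge1}(\gamma_j-\gamma_j')^2\le3$. The function $\sqrt{2u^3(2-u)}$ is Lipschitz on $[0,1]$, so $|\sqrt V-\sqrt{V'}|\le C$. Now (26), applied to the primed problem, gives (21). □

### 8.5 Proof of Theorem 5

Here $\gamma_j=f(j/n_0)$, where $f(t)=(1-t^{\alpha/2})_+$ and $n_0=(\nu_0\mathbf a_*)^{-1/\alpha}$. By monotonicity,
$$\sum_j\gamma_j^k=n_0I_k+O(1),\qquad I_k=\int_0^1f^k=\prod_{i=1}^k\frac{i\alpha}{i\alpha+2}.$$
The first equation in (11) gives $n_0=\bar n+O(1)$. Thus $D(0)=I_1\bar n+O(1)$ and $V=(4I_3-2I_4)\bar n+O(1)$, where $4I_3-2I_4=\mathbf v_\alpha$. The expansion follows from (19).

At $S=\sqrt{\mathbf r/a_1}\,\varphi_1$, the normalized loss of the Pinsker estimate has mean $D(0)$ and variance
$$2\sum_j\gamma_j^4+4\gamma_1^2\nu_0R=V+\Big(4\int_0^1f(1-f)(1-f^2)+o(1)\Big)\bar n.$$
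The integral is positive, so Lemma 5 gives the second assertion. □

### 8.6 Proof of Theorem 6

By (4), it suffices to study $D(z)$. Taking $\nu=\varepsilon^2$ in (10) leaves at most $\bar n$ nonzero terms. Hence
$$D(z)\le\min\{R/a_1,\ \mathbf r+\bar n\psi(z^2/\bar n)\}.$$
For the reverse inequality we may pass to subsequences. If $z^2/\bar n\to\infty$, use Lemma 1 and the relation $\psi(t)\sim t$.

If $z^2=O(\bar n)$, a minimizer satisfies $\nu R\le D(z)=O(\bar n)$. For each $0<p<1$ it follows that $\max_{j\le p\bar n}b_j\to0$. Thus $c_j^2\ge p$ for $j\le p\bar n$ and small $\varepsilon$. Keeping only these terms in (10) gives
$$D(z)\ge p\lfloor p\bar n\rfloor\,\psi(z^2/\bar n).$$
It remains to let $p\uparrow1$. □

## 9 Conclusion

Up to a logarithmic remainder, the Pinsker value is the minimax median of the squared error, and the function $D$ gives all higher minimax quantiles. This holds for every ellipse satisfying $\mathbf A_1$) and every Lévy noise with a Brownian component. Under the mild condition of Theorem 4, the minimax fluctuations around the Pinsker value are normal with variance $\varepsilon^4V$, and the estimate (16) attains them. Our procedures use the coefficients and the radius of the ellipse, and the exact removal of jumps relies on continuous observation.

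## Auxiliary results

### Proof of Lemma 1

Monotonicity, concavity in $z^2$ and (12) follow from (10). Concavity gives continuity for $z>0$. At zero, use $D(0)\le D(z)\le F_z(\nu,z)\to F_0(\nu,0)$ and the fact that $G$ is non-decreasing in $\lambda$.

On $\mathcal U$ we have $\nu a_1+1/\lambda>1$, so $F_z\ge\min(z^2,R/a_1)$. The function $F_z$ extends continuously to the curve $\lambda(1-\nu a_1)=1$, $\nu>0$. Along this curve $c_j\le1/\lambda$, and the number of nonzero weights stays bounded as $\lambda\to\infty$. There,
$$F_z=R/a_1-(R/a_1-z^2)/\lambda+O(\lambda^{-2}).$$
Hence $D(z)\le R/a_1$, with strict inequality if $z^2<R/a_1$.

Implicit differentiation of $(1-c)^2=b(1-\lambda c^2)$ gives, with $d=c/(1-\lambda c)$,
$$b\,\partial_bG=-(1-c)d,\qquad\partial_\lambda(\lambda G)=cd.\tag{33}$$
Both expressions vanish at $b=1$. Thus $F_z$ is continuously differentiable in the interior of $\mathcal U$.

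Let $0<z^2<R/a_1$ and $D(z)<q<R/a_1$. On the set $\{F_z\le q\}$ we have
$$\nu\le q/R,\qquad z^2/q\le\lambda\le(1-qa_1/R)^{-1}.$$
Also $\nu$ is bounded away from zero there, since $G(b,\lambda)\ge(1-\sqrt b)_+^2$. The extended function therefore attains its minimum.

As $\nu$ decreases to the boundary curve with $\lambda$ fixed, $c_1\to1/\lambda<1$ and $d_1\to\infty$. By (33), $\partial_\nu F_z\to-\infty$, so no minimizer lies on that curve. The two stationarity equations are the first two identities in (11). Substituting them into (10) gives the third.

For $z=0$, note that $G$ is strictly increasing in $\lambda$ when $b<1$. We may therefore minimize $F_0(\nu,0)$, which tends to infinity at both ends of $(0,\infty)$. Stationarity in $\nu$ again gives (11). □

### Proof of Lemma 2

We may assume $z>0$. For $\nu=\nu_0$ and $\lambda\le1/2$, formula (8) gives, with absolute constants,
$$c_j=\gamma_j+\tfrac\lambda2\gamma_j^2(1-\gamma_j)+O(\lambda^2\gamma_j^3),\qquad G(b_j,\lambda)=\gamma_j^2+\tfrac\lambda2\gamma_j^3(2-\gamma_j)+O(\lambda^2\gamma_j^4).$$
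Hence $F_z(\nu_0,\lambda)\le D(0)+z^2/\lambda+\lambda V/4+C\lambda^2V$. The choice $\lambda=2z/\sqrt V$ proves the upper bound.

For the lower bound put $t_j=\gamma_j/(1-\gamma_j)$, so that $\sum a_jt_j=R$. At any point of $\mathcal U$,
$$b_j\ge(1-c_j)^2(1+\lambda c_j^2),\qquad G(b_j,\lambda)\ge c_j^2+\lambda c_j^4/2.$$
Let $u(c)$ be the vector with components $2c_j(1-c_j)\sqrt{t_j}$ and $\sqrt2c_j^2$, $j\ge1$, and put $\Delta^2=\sum(c_j-\gamma_j)^2/(1-\gamma_j)$. Since $\nu R=\sum b_jt_j$,
$$F_z\ge D(0)+\Delta^2+\frac\lambda4|u(c)|^2+\frac{z^2}\lambda\ge D(0)+\Delta^2+z|u(c)|.$$
Now $|u(\gamma)|=\sqrt V$ and $|u(c)-u(\gamma)|^2\le\sum(4t_j+8)(c_j-\gamma_j)^2\le8\Delta^2$. Minimizing over $\Delta$ yields $F_z\ge D(0)+z\sqrt V-2z^2$. □

### Gaussian tools

The next inequality is due to Gozlan et al. (2017), and its median version to Kwapień (1994). We include the short argument.

**Lemma 4** *Let $f\ge0$ be convex on $\mathbb R^n$, let $g$ be a standard normal vector, and let $q(z)$ be the $\Phi(z)$-quantile of $f(g)$. Then $q(0)\le\mathbf Ef(g)$ and, for $\lambda>0$,*
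$$q(z)\le\frac{z^2}\lambda+\frac2\lambda\ln\mathbf Ee^{\lambda f(g)/2}.$$

*Proof* Ehrhard (1983) proved that $A\mapsto\Phi^{-1}(\mathbf P(g\in A))$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $f$, this shows that $q$ is convex. The variable $q(g_1)$ has the law of $f(g)$. Jensen's inequality gives the first assertion. If $k$ is a subgradient of $q$ at $z$ and $s=\lambda/2$, then
$$\ln\mathbf Ee^{sq(g_1)}\ge sq(z)-skz+s^2k^2/2\ge sq(z)-z^2/2.\qquad\square$$

**Lemma 5** *Let $L$ be a finite sum of squares of independent normal variables with variances $v_j\le2$, and let $\sigma^2=\operatorname{Var}L>0$. Then*
$$\sup_x|\mathbf P(L-\mathbf EL\le\sigma x)-\Phi(x)|\le12/\sigma.$$

*Proof* If the means are $\mu_j$, then $\sigma^2=\sum(2v_j^2+4v_j\mu_j^2)$. The third cumulant is $\kappa_3=\sum(8v_j^3+24v_j^2\mu_j^2)\le12\sigma^2$.

Noncentral chi-square laws are infinitely divisible. For each $k$, therefore, $L$ is distributed as a sum of $k$ independent copies of a non-negative variable $L_k$. Non-negativity gives
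$$k\,\mathbf E|L_k-\mathbf EL_k|^3\le\kappa_3+2(\mathbf EL)^3/k^2.$$
Apply the Berry–Esseen inequality with constant $1$ and let $k\to\infty$. □

**Lemma 6** *Let $n$ be odd, let $g_1,\dots,g_n$ be independent standard normal variables, and let $u_j\in[0,\infty)^2$ satisfy $u_{2i}=u_{2i+1}$. Put $(A_1,A_2)=\sum u_jg_j^2$. For $0<\eta\le1$,*
$$\mathbf P\big(|A_k-\mathbf EA_k|\le\eta\,\mathbf EA_k,\ k=1,2\big)\ge c_0\eta^3.$$

*Proof* The event $|g_1^2-1|\le\eta$ has probability at least $c_0\eta$. By independence, it remains to treat $\sum_{j\ge2}u_jg_j^2$.

Divide each coordinate of this vector by its mean, replacing a coordinate that vanishes identically by the constant $1$. Call the result $A'$. It is an affine image of the independent exponential variables $g_{2i}^2+g_{2i+1}^2$, and its mean is $(1,1)$.

Add to $A'$ an independent vector uniform on $[-\eta,\eta]^2$. By Prékopa (1973), the sum has the log-concave density
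$$p(x)=\mathbf P(|A'-x|_\infty\le\eta)/(4\eta^2).$$
By Markov's inequality, this density gives mass at least $1/2$ to $[-1,5]^2$. Hence $\sup p\ge1/72$.

Fradelizi (1997) proved that a log-concave density on $\mathbb R^k$, evaluated at its mean, is at least $e^{-k}$ times its supremum. Thus $p(1,1)\ge e^{-2}/72$, which gives $\mathbf P(|A'-(1,1)|_\infty\le\eta)\ge c_0\eta^2$. □
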